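# Deciding Probabilistic Causality in Polynomial Structural Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive structural models whose equations are polynomials, given by arithmetic circuits with rational constants, and whose exogenous variables are Gaussian, uniform, or finite-valued. In finite models, probabilistic causal irrelevance is complete for the counting class $\mathbf{C}_=$. With continuous noise, it asserts infinitely many equalities between transcendental integrals. We show that it is still decidable, by a randomized polynomial-time algorithm that makes one query to a #P oracle. It therefore lies in $\text{co-NP}^{\mathrm{PP}}$, and it is polynomial if and only if the finite problem is. The same holds for independence of counterfactual variables and for interventional equivalence of two models. Moreover, identifiability of a causal effect in a given parametric family of such models is decidable in exponential time. These results rest on a quantitative moment theorem: two real polynomials of degree at most $d\ge2$ in $n$ Gaussian variables have the same distribution once their first $d^{O(n)}$ moments agree. For $d\ge3$ and $n\ge2$, we show that $d^{\Omega(n)}$ moments are necessary.

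**Keywords:** Probabilistic causal model, causal irrelevance, Gaussian noise, identifiability, moment problem, counting hierarchy.

## 1 Introduction

In Pearl's structural models [21], a treatment is *probabilistically causally irrelevant* to an outcome if changing the treatment leaves the distribution of the outcome unchanged [13]. Eiter and Lukasiewicz [11] proved that recognizing this relationship in a given model is complete for $\mathbf{C}_=$, and that computing the probability of a causal formula is complete for #P. Their upper bounds count contexts, and so they need all domains to be finite.

Many structural models have real-valued variables and Gaussian noise. If the equations are linear, distributions can be compared through their means and covariances. If products of variables are allowed, the comparison becomes harder, as the next example shows.

**Example 1.1 (treatment)** A patient has two traits $A=G_1$ and $B=G_2$, where $G_1,G_2$ are independent standard Gaussians. A treatment $X\in\{0,1\}$ modifies their interaction in the outcome
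$$Y=A^3+(1-4X)AB^2 .$$
The treatment changes the outcome of almost every patient. In polar coordinates, however, the two potential outcomes are $R^3\cos\theta$ and $R^3\cos3\theta$, with $\theta$ uniform and independent of $R$. Hence no trial that records only $X$ and $Y$ can detect an effect. No rotation of the noise explains this, since only one of the two cubics is harmonic. Coincidences of this kind go back to Grünbaum [14].

It is not evident that any algorithm recognizes all such coincidences. Tarski's procedure does not apply, because the probabilities are transcendental integrals. Numerical integration can confirm a difference, but never an equality. Moments can be computed exactly, but already the cube of a Gaussian is not determined by its moments among all distributions [6]. Above all, an algorithm has to know how many moments to inspect. The usual argument by Hilbert's basis theorem [5] gives no bound.

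We determine this number up to a constant factor in the exponent, and derive decision procedures from it. For recursive models with polynomial equations and Gaussian, uniform, or finite-valued noise, our results are these:

- We prove that $d^{O(n)}$ moments distinguish any two differently distributed polynomials of degree at most $d\ge2$ in $n$ Gaussian variables. The bound does not depend on the coefficients. We give a matching lower bound $d^{\Omega(n)}$ for $d\ge3$ and $n\ge2$.

- We show that probabilistic causal irrelevance can be decided in randomized polynomial time with one #P query, when the equations are arithmetic circuits with rational constants. So it costs no more than evaluating one probability in a finite model. The same holds for independence of counterfactual variables and for interventional equivalence. To our knowledge, even the decidability of these problems was not known.

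- We show that identifiability of a causal effect is decidable in exponential time, when the circuits and the noise distribution are given and some coefficients are unknown real parameters.

Section 2 fixes the models and their encoding. Section 3 presents the moment bounds, and Section 4 applies them to causal relationships. Section 5 discusses earlier work and open questions. The two analytic lemmas behind the moment bound are proved in Appendices A and B.

## 2 Preliminaries

### 2.1 Polynomial causal models

A *causal model* $M=(U,V,F)$ has finite disjoint sets $U$ and $V$ of exogenous and endogenous variables. Each variable $X$ has a domain $D(X)$. Each $X\in V$ has a function $F_X$ that computes its value from the values of its parents. We only consider *recursive* models, in which the parent relation is acyclic. For $X,Y\subseteq V$, we write $Y_x(u)$ for the value of $Y$ in the context $u\in D(U)$ after the functions of $X$ are replaced by the constants $x$.

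A *polynomial model* is a recursive causal model, together with a distribution on the contexts, of the following form.

- The exogenous variables are $U=U_0\cup G\cup T$. Those in $U_0$ have finite sets of integers as domains and an arbitrary joint distribution. Those in $G$ are standard Gaussian, and those in $T$ are uniform on $[0,1]$. The block $U_0$ and the members of $G\cup T$ are mutually independent.
- The domain of each $X\in V$ is $\mathbb R$ or a finite set of integers, and $F_X$ is a polynomial that takes values in $D(X)$.

Exogenous variables may have several children, so confounding is allowed. Exponential, Laplace, and chi-square noise is covered, as these are quadratic polynomials in Gaussians. We regard $Y_x=Y_x(U)$ as a random vector and call it a *counterfactual variable*. The *law* of a random vector is its distribution.

### 2.2 Model representation for computation

Each $F_X$ is given by an arithmetic circuit with gates $+,-,\times$ and rational constants. Finite domains are listed. As in [11], the distribution of $U_0$ is given in the form $P(u_0)=\pi(u_0)/b$, where $\pi$ is a polynomial-time integer function and $b$ is an integer.

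Composing the circuits gives a circuit of polynomial size for $(x,u)\mapsto Y_x(u)$. Its degree may be exponential. We write $2^{\mathrm{poly}}$ for a quantity bounded by $2$ raised to a fixed polynomial in the input size.

### 2.3 Complexity classes

The class #P contains the functions that count the accepting runs of a nondeterministic polynomial-time machine. Testing whether such a count reaches, or equals, a given number defines the classes $\mathbf C=\mathrm{PP}$ and $\mathbf C_=$, respectively. We use that $\text{co-NP}\subseteq\mathbf C_=$ and $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathbf C_=}$ [23].

A problem is in $\text{co-RP}^{\#\mathrm P[1]}$ if a randomized polynomial-time algorithm with one #P query accepts every Yes-instance and rejects every No-instance with probability at least $1/2$. This class is contained in $\text{co-NP}^{\mathrm{PP}}$, and hence in the Counting Hierarchy.

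## 3 Moments of Gaussian Polynomials

This section reduces equality of laws to an explicitly bounded number of moment equations. All polynomials in it may have arbitrary real coefficients.

### 3.1 Definitions

Let $J,n\ge1$ and $d\ge2$, and let $G$ be a standard Gaussian vector in $\mathbb R^n$. A *signed mixture of type $(J,n,d)$* is a signed measure
$$\nu=\sum_{i=1}^J w_i\,\mathrm{law}(f_i(G)),$$
where the $w_i$ are real numbers and the $f_i$ are real polynomials of degree at most $d$. Its *moments* are $a_k=\int y^k\,d\nu(y)$ for $k\ge0$. We call $\nu$ *normalized* if $f_i\ge1$ on $\mathbb R^n$ for all $i$. Comparing two polynomials is the case $J=2$, $w_1=1$, $w_2=-1$.

### 3.2 Results

**Theorem 3.1 (Moment Bound)** *There is an absolute constant $c$ such that every signed mixture $\nu$ of type $(J,n,d)$ with $a_k=0$ for $0\le k\le(Jd^n)^c$ is zero.*

The proof has a qualitative and a quantitative part. The qualitative part follows from a variant of Carlson's theorem (see Appendix A).

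**Lemma 3.2** *A normalized signed mixture whose moments all vanish is zero.*

The quantitative part is our main technical contribution (see Appendix B).

**Lemma 3.3** *If a normalized signed mixture of type $(J,n,d)$ has a nonzero moment, then the least $m$ with $a_m\ne0$ satisfies $m\le(Jd^n)^{O(1)}$.*

The idea is as follows. The function $\psi(t)=\int(1+ty)^{-1}d\nu(y)$ vanishes to order $m$ as $t\to0$ in the right half-plane. It belongs to a space of multivalued functions whose dimension and number of singularities we can bound. The Wronskian of this space may grow exponentially at the singularities, which prevents a direct count of its zeros. We cancel this growth by a subharmonic weight, after which $m$ is bounded by a convexity argument.

**Proof of Theorem 3.1.** For $y_0\in\mathbb R$, let $\nu'$ be the image of $\nu$ under $y\mapsto1+(y-y_0)^2$. It is a normalized signed mixture of type $(J,n,2d)$, and its $k$th moment is a linear combination of $a_0,\dots,a_{2k}$. If $c$ is large enough, Lemma 3.3 shows that all moments of $\nu'$ vanish. By Lemma 3.2, $\nu'=0$. Thus $\nu([y_0-r,y_0+r])=\nu'([1,1+r^2])=0$ for all $y_0$ and all $r\ge0$, and so $\nu=0$. $\Box$

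The bound extends to vectors and to all the noise variables of Section 2.1.

**Corollary 3.4** *Let $U=U_0\cup G\cup T$ be as in Section 2.1, with $|D(U_0)|=J$ and $|G\cup T|=n\ge1$. Let $g,h$ be real polynomial maps of degree at most $d\ge2$ with the same number of components. There is $N=(J(nd)^n)^{O(1)}$, depending only on $J,n,d$, such that $g(U)$ and $h(U)$ have the same law iff their mixed moments of order at most $N$ agree.*

**Proof.** Assume that these moments agree. Realize each uniform variable as $T_j=A_j/S_j$, where $S_j$ is the sum of the squares of four new Gaussians and $A_j$ is the sum of the first two of these squares. Then $T_j$ is uniform and independent of $S_j$. Hence $S=\prod_jS_j^d$ is almost surely positive and independent of $U$.

Fix a real number $\lambda_0$ and a real vector $\lambda$. For each value of $U_0$, the expression $S\cdot(\lambda_0+\langle\lambda,g\rangle)$ is a polynomial of degree at most $(2n+1)d$ in at most $4n$ Gaussians. Its $k$th moment is $\mathbb E[S^k]\cdot\mathbb E(\lambda_0+\langle\lambda,g\rangle)^k$, and the same holds for $h$. The difference of the two laws is thus a signed mixture of type $(2J,4n,(2n+1)d)$ whose moments vanish up to order $N$. For suitable $N$, it is zero by Theorem 3.1. By the Cramér–Wold theorem, $(S,Sg)$ and $(S,Sh)$ have the same law, and so have $g$ and $h$. The converse is trivial. $\Box$

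The next result shows that the exponential bound cannot be avoided, even for cubics. We use monomials whose phases cancel only in very long products.

**Theorem 3.5** *For all $d\ge3$ and $n\ge2$, there are two polynomials of degree at most $d$ in $n$ Gaussians that have different laws and the same moments up to order $(d-1)^{\lfloor n/2\rfloor}$.*

**Proof.** Let $e=d-1$, $r=\lfloor n/2\rfloor$, and $\zeta_j=G_{2j-1}+\mathrm iG_{2j}$. Put $m_0=\zeta_1$, $m_j=\zeta_j^e\,\overline{\zeta_{j+1}}$ for $1\le j<r$, and $m_r=\zeta_r^e$. Define
$$f_\pm=\operatorname{Re}(m_0+\dots+m_{r-1}\pm m_r).$$
Expand $f_\pm^k$ into products of the $m_j$ and $\overline{m_j}$. In such a product, let $k_j$ be the number of factors $m_j$ minus the number of factors $\overline{m_j}$. Its coefficient is positive in $f_+^k$ and is multiplied by $(-1)^{k_r}$ in $f_-^k$.

By rotation invariance, the product has positive expectation if $k_0=-ek_1$ and $k_{j-1}=ek_j$ for $2\le j\le r$, and expectation zero otherwise. If $k\le e^r$, these equations force $k_r=0$, so the moments agree. If $k=1+e+\dots+e^r$, a product with $k_r=1$ satisfies them, so $\mathbb Ef_+^k>\mathbb Ef_-^k$. $\Box$

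## 4 Probabilistic Causality

### 4.1 Definitions

We consider the following relationships in polynomial models. The first is due to Galles and Pearl [13].

- For disjoint $X,Y,Z\subseteq V$, $X$ is *probabilistically causally irrelevant to $Y$ given $Z$* iff $Y_{xz}$ and $Y_{x'z}$ have the same law for all $x,x'\in D(X)$ and $z\in D(Z)$.
- Two tuples of counterfactual variables, with given rational intervention values, are *independent* iff they are independent as random vectors. An example is the ignorability condition that $(Y_0,Y_1)$ is independent of a binary treatment $X$.
- Two models that share a set $O$ of endogenous variables, with the same domains, are *interventionally equivalent on $O$* iff they give the same law to $O_x$ for all $X\subseteq O$ and $x\in D(X)$.

In a *parametric* polynomial model, the circuits have additional real inputs $\theta$. These range over a set $\Theta$ given by a Boolean combination of polynomial inequalities with rational coefficients.

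- For $X,Y,O\subseteq V$, the effect of $X$ on $Y$ is *identifiable from $O$* iff any $\theta,\theta'\in\Theta$ that give the same law to $O$ also give the same law to $Y_x$, for every $x\in D(X)$.

**Example 4.1 (treatment continued)** In Example 1.1, $X$ is irrelevant to $Y$ given $\emptyset$, but not given $\{B\}$. If $B$ is set to $1$, the potential outcomes are $G_1^3+G_1$ and $G_1^3-3G_1$, with second moments $22$ and $6$.

Irrelevance is mainly of interest for finite-valued treatments. If $D(X)=\mathbb R$ and the polynomial $Y_{xz}(u)$ depends on $x$ with positive probability, then $\mathbb E\|Y_{xz}\|^2$ is unbounded in $x$, and so $X$ is relevant.

### 4.2 Results

Table 1 collects our bounds. The lower bounds use finite-valued noise and are inherited from [11].

**Table 1:** Complexity in Polynomial Models

| Problem | Lower bound | Upper bound |
|---|---|---|
| probabilistic causal irrelevance | $\mathbf C_=$-hard | $\text{co-RP}^{\#\mathrm P[1]}$ |
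| independence of counterfactual variables | $\mathbf C_=$-hard | $\text{co-RP}^{\#\mathrm P[1]}$ |
| interventional equivalence | $\mathbf C_=$-hard | $\text{co-RP}^{\#\mathrm P[1]}$ |
| identifiability in a parametric model | | EXPTIME |

The first three problems reduce to the following problem LAW EQUALITY. We are given noise $U$ as in Section 2 and circuits for two polynomial maps $g(U,\kappa)$ and $h(U,\kappa)$. Each component of $\kappa$ ranges over $\mathbb R$ or over a listed set of integers. The question is whether $g(U,\kappa)$ and $h(U,\kappa)$ have the same law for every $\kappa$.

Corollary 3.4 leaves exponentially many moments to compare, each with exponentially many bits. We pack them into one polynomial and evaluate it at a random point modulo a random prime.

**Theorem 4.2** LAW EQUALITY *is in* $\text{co-RP}^{\#\mathrm P[1]}$.

**Proof.** Adding a dummy Gaussian if necessary, we obtain from Corollary 3.4 a number $N=2^{\mathrm{poly}}$ that is valid for all $\kappa$. Split $\kappa$ into its finite-valued part $\kappa'$ and its real part $\kappa''$. Encode the pairs $(\kappa',k)$ with $0\le k\le N$ by distinct nonnegative integers $\iota(\kappa',k)$ of polynomial length, and let
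$$\Psi(\tau,\lambda,\kappa'')=\sum_{\kappa',k}\tau^{\iota(\kappa',k)}\;\mathbb E\big[\langle\lambda,g(U,\kappa)\rangle^k-\langle\lambda,h(U,\kappa)\rangle^k\big].$$
This is a polynomial over $\mathbb Q$ of degree $2^{\mathrm{poly}}$ in polynomially many variables. By Corollary 3.4, it is the zero polynomial iff we have a Yes-instance.

Let $E=2^{\mathrm{poly}}$ bound the degrees in $U$ of the integrands. Choose a random integer point with polynomially many bits, and let $\Psi_0$ be the value of $\Psi$ there. Its numerator has $2^{\mathrm{poly}}$ bits, and thus at most $2^{\mathrm{poly}}$ prime factors if it is nonzero. Next choose a random prime $p$ with polynomially many bits that exceeds $E+2$, $b$, and all denominators in the input. We accept iff $\Psi_0\equiv0\pmod p$, or if the search for a prime fails.

Yes-instances are always accepted. For sufficiently large polynomial bit lengths, the Schwartz–Zippel lemma and the prime number theorem show that No-instances are rejected with probability at least $1/2$.

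It remains to find $\Psi_0\bmod p$ with one query. If $\phi$ is a polynomial of degree at most $E$ over $\mathbb F_p$ and $0\le j\le E$, then its $j$th coefficient is
$$-\sum_{a\in\mathbb F_p^*}\phi(a)\,a^{-j}.\tag{1}$$
Taking the expectation over one continuous noise variable with moments $\mu_j$ therefore amounts to the sum $-\sum_{j\le E}\sum_{a}\mu_j\,a^{-j}\phi(a)$. For a uniform variable, $\mu_j=1/(j+1)$. For a Gaussian, the odd moments vanish, and
$$\mu_{2j}=2^{-j}\binom{2j}{j}\,j!=2^{-j}\binom{2j}{j}\sum_{i=0}^{j}(-1)^{j-i}\binom ji\,i^{\,j},$$
with $0^0=1$. The binomial coefficients are themselves sums of the form (1), with $\phi(a)$ a power of $1+a$.

Substitute these expressions for all continuous variables, sum over $u_0$ with weights $\pi(u_0)/b$, and multiply out. This writes $\Psi_0\bmod p$ as a single sum indexed by strings of polynomial length. Each summand is a residue in $\{0,\dots,p-1\}$, computable in polynomial time by circuit evaluation and repeated squaring. The sum of these residues as integers is a #P function. We query it and reduce the answer modulo $p$. $\Box$

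Our main complexity result now follows.

**Theorem 4.3** *For polynomial models represented as in Section 2.2, deciding (a) probabilistic causal irrelevance, (b) independence of counterfactual variables, and (c) interventional equivalence is in $\text{co-RP}^{\#\mathrm P[1]}$ and is $\mathbf C_=$-hard. Each of these problems is in* P *iff probabilistic causal irrelevance in finite models is in* P.

**Proof.** For membership, we reduce to LAW EQUALITY.

(a) Take $\kappa=(x,x',z)$, $g=Y_{xz}$, and $h=Y_{x'z}$.

(b) Let $U'$ be an independent copy of $U$. Two tuples $g_1(U)$ and $g_2(U)$ are independent iff $(g_1(U),g_2(U))$ and $(g_1(U),g_2(U'))$ have the same law.

(c) Give the two models independent noise. In both, replace $F_X$ for $X\in O$ by $(1-\sigma_X)F_X+\sigma_X\kappa_X$, with parameters $\sigma_X\in\{0,1\}$ and $\kappa_X\in D(X)$. Let $g$ and $h$ be the values of $O$ in the two models.

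As for hardness, irrelevance is $\mathbf C_=$-hard for binary models with a bounded number of parents, singletons $X,Y$, and $Z=\emptyset$ [11, Theorem 5.4]. These are polynomial models, which gives (a). For (b), let a new fair coin determine $X$, and ask whether $X$ and $Y$ are independent. For (c), compare the two submodels with $X=0$ and $X=1$ on $O=Y$.

Finally, the finite problem is $\mathbf C_=$-complete [11]. If it is in P, then $\mathrm{NP}=\mathrm P$ and $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathbf C_=}=\mathrm P$, so (a)–(c) are in P. The converse follows from hardness. $\Box$

The next result uses that the moment bound holds for all real coefficients at once.

**Theorem 4.4** *Given a parametric polynomial model and $X,Y,O\subseteq V$, one can decide in exponential time whether the effect of $X$ on $Y$ is identifiable from $O$.*

**Proof.** Let $N=2^{\mathrm{poly}}$ be given by Corollary 3.4. The vectors $O$ and $Y_x$ have $2^{\mathrm{poly}}$ mixed moments of order at most $N$. Each is a rational polynomial in $(\theta,x)$ whose degree and coefficient length are $2^{\mathrm{poly}}$. All of them can be computed in exponential time by expanding the circuits.

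Let $Q_1(\theta,\theta')$ be the sum of the squared differences of these moments of $O$ under $\theta$ and $\theta'$. Define $Q_2(\theta,\theta',x)$ likewise for $Y_x$. By Corollary 3.4, the effect is not identifiable iff
$$\exists\,\theta,\theta'\in\Theta\;\;\exists\,x\in D(X):\quad Q_1=0\ \wedge\ Q_2\ne0 .$$
An existential sentence over the reals with $s$ polynomials of degree $\delta$ in $k$ variables is decidable in time $(s\delta)^{O(k)}$ times a polynomial in the coefficient length [3, Chapter 13]. Here $s$ and $k$ are polynomial and $\delta=2^{\mathrm{poly}}$. $\Box$

## 5 Discussion and Conclusion

### 5.1 Summary

Adding real arithmetic and Gaussian or uniform noise to finite causal models keeps probabilistic causal irrelevance between $\mathbf C_=$ and $\text{co-NP}^{\mathrm{PP}}$. The reason is that singly exponentially many moments determine the relevant laws, and that all of them can be compared with one counting query.

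### 5.2 Related work

Our starting point is the analysis of finite models by Eiter and Lukasiewicz [11]. Later complexity results treat actual causes [1] and satisfiability of probabilistic causal formulas [20, 24], again over finite domains. For linear Gaussian models, verification and identification can be carried out algebraically on means and covariances [12, 16].

Belkin and Sinha [5] use Hilbert's basis theorem to show that finitely many moments suffice in a family whose moments are polynomial in the parameters. They assume that the full moment sequence determines the law, and they obtain no bound. Chen et al. [9] learn polynomial images of Gaussians from low-order moments in smoothed settings. Assaad [2] studies the recovery of a polynomial, up to orthogonal equivalence, from correlated Gaussian moments.

The closest predecessor of Lemma 3.3 is the bound of Batenkov and Binyamini [4] on the first nonzero moment $\int_a^bP^kq$, for polynomials in one variable on a segment. We share with them the idea of estimating the order of a Cauchy transform by means of a Wronskian. Such multiplicity estimates are classical for linear differential equations, where they depend on the local exponents of the equation [7]. In [4], the underlying functions are algebraic and all singularities are regular. Our setting has many variables and exponential growth at the singularities, and the bound must be independent of the coefficients. The contour integrals of Appendix B come from the theory of the saddle-point method [22], and Lemma B.1 is a quantitative form of the classical moderate growth of periods.

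### 5.3 Applications of results

Theorem 4.3 reduces exact questions about a nonlinear continuous model to propositional model counting. For instance, one can check whether a simplified model makes the same interventional predictions as the original one. Theorem 4.2 also decides equivalence of loop-free probabilistic programs that use ring operations and Gaussian or uniform sampling. We have not computed the absolute constant in Theorem 3.1, and we make no claim of practical efficiency.

### 5.4 Open issues

We do not know whether irrelevance in polynomial models belongs to $\mathbf C_=$, or whether it is $\mathbf C_=$-hard when all noise is Gaussian. Conditional independence given a continuous variable is not covered by our results.

Allowing comparisons in the equations leads to a question in number theory. Let $A_0,A_1\subseteq[0,1]^n$ be semialgebraic over $\mathbb Q$, and let $Y$ be the indicator of $T\in A_X$ for a binary $X$. Then $X$ is irrelevant to $Y$ iff $A_0$ and $A_1$ have the same volume. This is an equality problem for periods in the sense of Kontsevich and Zagier [18], for which we know of no algorithm.

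## A Appendix: Proof of Lemma 3.2

Constants $C$ may depend on the given polynomials. We first show that complex powers of a Gaussian polynomial have small expectation near the imaginary axis.

**Lemma A.1** *Let $f\ge1$ be a real polynomial of degree at most $d$ on $\mathbb R^n$. If $z=\xi+\mathrm i\eta$ with $0\le\xi\le\frac\pi2|\eta|/\log|\eta|$ and $|\eta|$ is large enough, then $|\mathbb E f(G)^z|\le e^{|\eta|}$.*

**Proof.** By conjugation, assume $\eta>0$. Put $L=\log\eta$ and $r(x)=1+|x|^2/2$. Up to a constant factor, the expectation is $\int f^ze^{-r}dx$.

We apply the rectilinearization theorem [10, Theorem 1.5] to $f$ and $r$. Up to a null set, it partitions $\mathbb R^n$ into finitely many pieces, each parametrized bijectively by $(\beta,t)\in B\times(0,1)^k$ for some bounded set $B$. Writing $t_j=e^{-\ell_j}$, we have on each piece
$$f=e^{a\cdot\ell}u_1,\qquad r=e^{b\cdot\ell}u_2,\qquad dx=e^{c\cdot\ell}u_3\,d\beta\,d\ell ,$$
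with $a,b,c\in\mathbb Q^k$. The $u_i(\beta,t)$ are positive, and the functions $\log u_i(\beta,\cdot)$ extend holomorphically to a fixed complex neighborhood of $[0,1]^k$, with bounds uniform in $\beta$.

Since $1\le f\le Cr^d$, we have $0\le a\le d\,b$ componentwise. If $b=0$, then $f$ is bounded on the piece, which therefore contributes $e^{O(\eta/L)}$. So assume $b\ne0$.

Fix $\theta\in(0,\pi/2)$ with $d(\pi/2-\theta)\le1/2$. Write $\ell=\varrho\sigma$, with $\varrho>0$ and $\sigma$ in the open unit simplex. For fixed $\beta$ and $\sigma$, we move the path of integration in the single variable $\varrho$ to
$$\varrho\,(1+\mathrm i\theta/\Lambda),\qquad\text{where }\Lambda=\max(L,\,b\cdot\ell).$$
In the region that is swept, $t_j$ moves by at most $(\theta/L)\ell_je^{-\ell_j}=O(1/L)$. So each $\log u_i$ changes by $O(1/L)$. The factor $e^{b\cdot\ell}$ turns by an angle of at most $\theta$. For large $\eta$, the new value of $r$ thus has real part at least $\gamma r$, where $\gamma=\frac12\cos\theta$. Hence the integrand decays doubly exponentially in $\varrho$, and Cauchy's theorem justifies the move. The modulus of the volume element grows by at most a constant factor.

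On the new path,
$$\log|f^z|=(\xi-\eta\theta/\Lambda)\,a\cdot\ell+O(\eta/L).$$
Since $0\le a\cdot\ell\le d\Lambda$ and $\xi L\le\frac\pi2\eta$, the first term is at most
$$d\max(0,\,\xi\Lambda-\eta\theta)\le\eta/2+d\,\xi(\Lambda-L).$$
Moreover, $\Lambda-L\le e^{b\cdot\ell-L}\le Cr/\eta$. So $d\,\xi(\Lambda-L)\le Cr/L\le\gamma r/2$ for large $\eta$. The piece thus contributes at most $Ce^{\eta/2+O(\eta/L)}\int e^{-\gamma r/2}dx$. Summing over the pieces proves the lemma. $\Box$

**Proof of Lemma 3.2.** The function $\hat\nu(z)=\int y^z\,d\nu(y)$ is entire and vanishes at $0,1,2,\dots$. The growth of Gaussian moments gives $|\hat\nu(z)|\le\exp(C(1+|z|\log(2+|z|)))$ for $\operatorname{Re}z\ge0$. By the maximum principle near the integers, $\hat\nu(z)/\sin\pi z$ satisfies a bound of the same form for $\operatorname{Re}z>0$ and $|z|\ge1$.

For $\operatorname{Re}\zeta\ge0$, let $w$ be the principal Lambert solution of $we^w=\zeta$, and let $z=e^w$. We have $\arg w+\operatorname{Im}w=\arg\zeta$, and the two summands have the same sign. Hence $\operatorname{Re}w\ge0$ and $|\operatorname{Im}w|<\pi/2$. So $z$ is holomorphic in $\zeta$, with $\operatorname{Re}z>0$, $|z|\ge1$, $z\log z=\zeta$, and $|z|\sim|\zeta|/\log|\zeta|$ as $\zeta\to\infty$. Therefore
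$$H(\zeta)=\hat\nu(z)/\sin\pi z$$
is of exponential type in the closed right half-plane.

If $\zeta$ is imaginary, then $z=\xi+\mathrm i\eta$ satisfies $\xi\log|z|=\eta\arg z$. For large $|\zeta|$, it follows that $|\eta|\sim|z|$ and that Lemma A.1 applies. Since $|\sin\pi z|\ge e^{\pi|\eta|}/4$, we obtain $\log|H(\zeta)|\le-|\zeta|/\log|\zeta|$. Thus $H$ is bounded on the imaginary axis, and
$$\int_{\mathbb R}\frac{\log|H(\mathrm i\tau)|}{1+\tau^2}\,d\tau=-\infty .$$
For a nonzero function of exponential type in a half-plane that is bounded on the boundary, this integral is finite [8, Chapter 6]. Hence $H=0$, and so $\hat\nu=0$. As $\eta\mapsto\hat\nu(\mathrm i\eta)$ is the Fourier transform of the image of $\nu$ under $\log$, we get $\nu=0$. $\Box$

## B Appendix: Proof of Lemma 3.3

After adding dummy variables, we may assume that $n\ge3$ is odd. The letter $K$ denotes positive integers that are bounded by $(Jd^n)^{O(1)}$, with absolute implied constants. The letter $C$ denotes positive constants that may depend on the $f_i$, the $w_i$, and all other fixed data. Both may change from line to line. Only the numbers $K$ will enter the bound on $m$.

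We use the following known facts.

- **(F1)** A dominant polynomial map of degree at most $2$ from a smooth irreducible hypersurface of degree $d\ge2$ in $\mathbb C^k$ to $\mathbb C^2$ is a locally trivial fibration outside a curve of degree $d^{O(k)}$ [17].
- **(F2)** The Betti numbers of a real algebraic set in $\mathbb R^k$, defined by equations of degree at most $d\ge2$, sum to $d^{O(k)}$ [19].
- **(F3)** The projection to $\mathbb R^5$ of the zero set of one real polynomial of degree $d\ge2$ in $k$ variables is defined by sign conditions on $d^{O(k)}$ polynomials of degree $d^{O(k)}$ [3, Chapter 14].
- **(F4)** The base of a semialgebraic family of sets has a finite partition into connected semialgebraic pieces, over each of which the family is semialgebraically trivial (Hardt's theorem [3, Chapter 9]).
- **(F5)** In a semialgebraic family of sets of dimension at most $k$, the $k$-volume of a member inside a ball of radius $R$ is at most $CR^k$, where $C$ depends only on the family [25, Chapter 5]. The pairing of a closed form with a homology class may be computed by integration over a semialgebraic cycle [15].

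### B.1 Periods and their growth

Let $q(x)=(x_1^2+\dots+x_n^2)/2$. For $p=(s,t)\in\mathbb C^2$, put
$$\mathcal Y^i_p=\{(x,v)\in\mathbb C^{n+1}: q(x)=s,\ v(1+tf_i(x))=1\}.$$
These sets are smooth for $s\ne0$. They are the fibers of the map $(t,x,v)\mapsto(q(x),t)$ on the smooth irreducible hypersurface $v(1+tf_i(x))=1$. By (F1), there is a squarefree polynomial $\delta(s,t)$ of degree at most $K$, divisible by $s$, such that all $J$ families are locally trivial outside its zero set $\Delta$.

Consider the holomorphic form of top degree
$$\omega=\frac{v}{2s}\sum_{j=1}^n(-1)^{j-1}x_j\,dx_1\wedge\dots\wedge\widehat{dx_j}\wedge\dots\wedge dx_n .$$
A *period* is a function $I(p)=\sum_i\int_{\gamma_i(p)}\omega$, where the classes $\gamma_i(p)\in H_{n-1}(\mathcal Y_p^i;\mathbb C)$ are locally constant in $p\notin\Delta$. The substitution $x=\sqrt{2s}\,u$ places the cycles in a fixed quadric, where they can be kept fixed under small changes of $p$. So periods are holomorphic. They continue along every path in $\mathbb C^2\setminus\Delta$. By (F2), their germs at a point form a space of dimension at most $K$.

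Let $H(p)=(2+|p|)/\min(1,\operatorname{dist}(p,\Delta))$.

**Lemma B.1** *Let $\Omega$ be a contractible semialgebraic set, let $p\colon\Omega\to\mathbb C^2\setminus\Delta$ be continuous and semialgebraic, and let $I$ be a period continued along $p$. Then for each $j\ge0$,*
$$|\partial_t^jI(p(\tau))|\le C\,H(p(\tau))^{K+j}\qquad\text{for all }\tau\in\Omega .$$
*Here $K$ does not depend on $\Omega$, $p$, $I$, or $j$.*

**Proof.** We first confine the cycles to a ball. Consider the set of all $(p,\lambda)\in\mathbb R^5$ such that $s\ne0$ and $\lambda$ is a critical value of the proper function $|x|^2+|v|^2$ on $\mathcal Y^i_p$. Using Lagrange multipliers and a sum of squares, we can write it as the projection of the zero set of one polynomial of degree $O(d)$ in $O(n)$ variables. Each $p$ has finitely many critical values, so this set has empty interior. By (F3), the union of these sets over $i$ lies in the zero set of a nonzero real polynomial of degree at most $K$.

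Let $Q(p)$ be the leading coefficient of this polynomial with respect to $\lambda$. By the usual bound on roots, we can choose $C$ and $K$ such that
$$R(p)=C(2+|p|)^K/|Q(p)|$$
exceeds $1$ and all critical values whenever $s\ne0$ and $Q(p)\ne0$. The intersection of $\mathcal Y^i_p$ with the closed ball of radius $R(p)$ is then a deformation retract of $\mathcal Y^i_p$.

Let $\epsilon(\tau)=\frac12\min(1,\operatorname{dist}(p(\tau),\Delta))$. For $\beta$ in the closed unit ball $\mathbb B$ of $\mathbb C^2$, put $p'=p(\tau)+\epsilon(\tau)\beta$. The classes $\gamma_i$ extend over $\Omega\times\mathbb B$. Apply (F4) to the family of retracts over the part of $\Omega\times\mathbb B$ where $Q(p')\ne0$. On each piece, represent $\gamma_i$ at one point by a semialgebraic cycle, and transport it by the trivialization. The transported cycles vary continuously, so they represent $\gamma_i$ on the whole piece.

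By (F5), these cycles have volume at most $CR(p')^{n-1}$, counted with multiplicity. On them we have $|\omega|\le CR(p')^2/\epsilon$, because $\Delta$ contains the line $s=0$. There are finitely many pieces, and so
$$|I(p')|\le C\,R(p')^{n+1}/\epsilon .\tag{2}$$

We now remove $Q$ by averaging. The function $\beta\mapsto\log|I(p')|$ is subharmonic, so its value at $0$ is at most its mean over $\mathbb B$. For polynomials $P$ of bounded degree, the Remez inequality shows that the mean of $\log|P|$ over $\mathbb B$ is at least $\log\|P\|-C$, where $\|P\|$ is the largest modulus of a coefficient. The top-degree coefficients of $\beta\mapsto Q(p')$ are those of $Q$ multiplied by $\epsilon^{\deg Q}$. Hence the mean of $\log|Q(p')|$ is at least $K\log\epsilon-C$.

Together with (2), this gives the claim for $j=0$. For $j>0$, apply this case to $p'$ on $\Omega\times\mathbb B$ and use Cauchy's inequalities. $\Box$

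### B.2 Contour integrals

Let $\Sigma$ consist of $0$ and the zeros of the leading coefficient and of the discriminant of $\delta$ with respect to $s$. Then $|\Sigma|\le K$. For $t\notin\Sigma$, the polynomial $\delta(\cdot,t)$ has distinct, locally holomorphic *roots* $s_1(t),\dots,s_l(t)$, where $l\le K$.

A *contour* at $t$ is a path that avoids the roots, arrives from infinity along a half-line, and leaves along a half-line. Both half-lines must extend in directions $e^{\mathrm i\alpha}$ with $|\alpha|\le\pi/4$. A period $I$ continued along a contour defines the *contour integral*
$$\Phi(t')=\int e^{-s}I(s,t')\,ds\qquad(t'\text{ near }t).$$
On a half-plane $\operatorname{Re}s\ge A$ with $A$ large, periods are single-valued. By Lemma B.1, they grow polynomially there, uniformly for $t'$ near $t$. So $\Phi$ is a holomorphic germ, and it does not change when the contour, including its ends, is deformed through contours. Let $\mathcal V_t$ be the span of all these germs.

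Choose $\alpha\in[-\pi/4,\pi/4]$ such that no line through two roots has direction $e^{\mathrm i\alpha}$. The half-lines $s_i+e^{\mathrm i\alpha}[0,\infty)$ are then disjoint. Let $\Gamma_i$ be the boundary of a thin neighborhood of the $i$th one. Integrating a basis of the periods along each $\Gamma_i$ gives a family $(\Phi_e)_{e\in\mathcal E}$ with $|\mathcal E|\le K$. We write $s_e$ for the root that belongs to $e$.

The fundamental group of a half-plane $\operatorname{Re}s>c$ with its roots removed, based far to the right, is generated by the loops $\Gamma_i$ with $\operatorname{Re}s_i>c$. Decomposing a contour into these loops shows:

$(\ast)$ An integral over a contour in $\operatorname{Re}s>c$ is a linear combination of the $\Phi_e$ with $\operatorname{Re}s_e>c$.

In particular, the $\Phi_e$ span $\mathcal V_t$. The same direction, loops, and functions serve at all points near $t$. Hence the spaces $\mathcal V_t$ are analytic continuations of one another on $\mathbb C\setminus\Sigma$, and they have a common dimension $\rho\le K$.

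**Lemma B.2** *The function $\psi(t)=\sum_iw_i\,\mathbb E[(1+tf_i(G))^{-1}]$ belongs to $\mathcal V_t$ whenever $\operatorname{Re}t>0$ and $t\notin\Sigma$. For small $t\ne0$ in the sector $\mathcal S=\{|\arg t|\le\pi/4\}$ and each $j\ge0$,*
$$|\psi(t)|\ge|t|^m/C\qquad\text{and}\qquad|\psi^{(j)}(t)|\le C|t|^{m-j}.\tag{3}$$

**Proof.** For $s>0$, the real spheres $q(x)=s$, weighted by the $w_i$, give the period
$$I(s,t)=(2s)^{n/2-1}\sum_iw_i\int_{S^{n-1}}\frac{d\sigma(u)}{1+tf_i(\sqrt{2s}\,u)},$$
where $\sigma$ is the surface measure. The integrals are even in $\sqrt{2s}$, and hence holomorphic in $s$ near $[0,\infty)$. Since $n$ is odd, the prefactor changes sign around $s=0$.

Take the contour that runs in along the positive axis, circles $0$, and runs back, with small detours around the other roots. Its integral is $\pm2\int_0^\infty e^{-s}I(s,t)\,ds$. In polar coordinates, this equals $\pm2(2\pi)^{n/2}\psi(t)$.

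For $\operatorname{Re}t>0$, we have $|1+tf_i|\ge1$. The finite geometric series therefore gives $\psi(t)=a_m(-t)^m+O(|t|^{m+1})$ in this half-plane. Now (3) follows, using Cauchy's inequalities for the derivatives. $\Box$

In particular, $\rho\ge1$.

### B.3 A subharmonic function

Let $\mu(t)$ be the supremum of $c_1+\dots+c_\rho$ over all bases of $\mathcal V_t$ that consist of contour integrals, where the $j$th contour lies in $\operatorname{Re}s>c_j$. This definition does not involve $\alpha$. We claim that
$$\mu(t)=\max_{\mathcal B}\sum_{e\in\mathcal B}\operatorname{Re}s_e(t),\tag{4}$$
where $\mathcal B$ ranges over the subsets of $\mathcal E$ that index a basis of $\mathcal V_t$.

The inequality "$\ge$" follows by making the loops thin. For "$\le$", expand each member of a given basis by $(\ast)$. As the determinant is multilinear, we can pick one $\Phi_e$ from each expansion such that the chosen germs again form a basis. This proves (4).

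So $\mu$ is locally the maximum of finitely many harmonic functions, and it is subharmonic on $\mathbb C\setminus\Sigma$.

Let $W\not\equiv0$ be the Wronskian of a basis of $\mathcal V_t$. Continuation around $t_0\in\Sigma$ multiplies $W$ by a constant $\chi_{t_0}\ne0$. Therefore
$$\varphi(t)=\log|W(t)|+\mu(t)-\sum_{t_0\in\Sigma}\frac{\log|\chi_{t_0}|}{2\pi}\arg(t-t_0)$$
is single-valued and subharmonic on $\mathbb C\setminus\Sigma$, and not identically $-\infty$. Let $h(t)=(2+|t|)/\min(1,\operatorname{dist}(t,\Sigma))$.

**Lemma B.3** *(a) For all $t\notin\Sigma$, we have $\varphi(t)\le K\log h(t)+C$. (b) For all small $t\ne0$ in $\mathcal S$, we have $\varphi(t)\le(m-K)\log|t|+C$.*

**Proof.** (a) The leading coefficient and the discriminant of $\delta(\cdot,t)$ have modulus at least $h^{-K}/C$. It follows that
$$|s_i|\le Ch^K\qquad\text{and}\qquad|s_i-s_j|\ge h^{-K}/C\quad(i\ne j).$$

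Take $l^2+1$ equally spaced angles in $[-\pi/4,\pi/4]$, with spacing $2\vartheta$. For each $t$, one of them gives a direction that makes an angle of at least $\vartheta$ with every line through two roots. Partition $\mathbb C\setminus\Sigma$ into finitely many contractible semialgebraic cells, on each of which one such angle $\alpha$ works throughout. We choose the partition compatible with $\mathcal S$ and with the horizontal lines through the points of $\Sigma$. On each cell, the roots are then continuous semialgebraic functions, and the branches of $\arg(t-t_0)$ are bounded.

Fix a cell. Let $\Gamma_i(t)$ be the loop at distance
$$\epsilon(t)=\tfrac12\sin\vartheta\cdot\min\big(1,\min_{j\ne k}|s_j-s_k|\big)$$
from the $i$th half-line. It stays at distance at least $\epsilon(t)$ from every root, so $|\delta(s,t)|\ge h^{-K}/C$ on it. Since the gradient of $\delta$ has degree at most $K$, the mean value theorem gives $H(s,t)\le C(h\cdot(2+|s|))^K$ on the loop. On it, we also have
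$$\operatorname{Re}s\ge\operatorname{Re}s_i+|s-s_i|/\sqrt2-2 .$$

The loops are parametrized continuously and semialgebraically by the product of the cell with $\mathbb R$. Continue a basis of the periods over this product, and use it to define the $\Phi_e$ at all points of the cell. Lemma B.1 and integration along the loops yield
$$|\Phi_e^{(j)}(t)|\le C\,h(t)^K\,e^{-\operatorname{Re}s_e(t)}\qquad(0\le j<\rho).\tag{5}$$

The germs $\Phi_e$ are analytic continuations along the cell. Thus the bases $\mathcal B$ are the same throughout the cell, and a branch of $W$ on the cell is a constant multiple of the Wronskian of each $\mathcal B$. Choosing a basis that attains the maximum in (4), and using (5), we get $|W|\le Ch^Ke^{-\mu}$. There are finitely many cells and bases, so (a) follows.

(b) For $t\in\mathcal S\setminus\Sigma$, choose $\mathcal B$ as in (a). By Lemma B.2, we can write $\psi=\sum_{e\in\mathcal B}\lambda_e\Phi_e$. The coefficients depend only on the cell and on $\mathcal B$, so they come from a finite list. Among the $e$ with $\lambda_e\ne0$, let $e^*$ minimize $\operatorname{Re}s_e(t)$. We break all ties by a fixed order, so that $t\mapsto\operatorname{Re}s_{e^*}(t)$ is semialgebraic.

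For small $t$, we have $h(t)\le C/|t|$. By (3) and (5),
$$|t|^m/C\le|\psi(t)|\le C|t|^{-K}e^{-\operatorname{Re}s_{e^*}(t)} .$$
Hence $\operatorname{Re}s_{e^*}(t)\le C\log(1/|t|)$. The supremum of $\operatorname{Re}s_{e^*}$ over the arc $\mathcal S\cap\{|t|=r\}$ is a semialgebraic function of $r$. If it were unbounded above as $r\to0$, it would grow like a positive power of $1/r$. So in fact $\operatorname{Re}s_{e^*}(t)\le C$ for small $t\in\mathcal S$.

Now replace $\Phi_{e^*}$ by $\psi$ in the basis. This multiplies its Wronskian by $\lambda_{e^*}$. Using (3) for $\psi$ and (5) for the other members, we obtain
$$|W(t)|\le C\,|t|^{m-K}\,e^{-\mu(t)+\operatorname{Re}s_{e^*}(t)}\le C\,|t|^{m-K}e^{-\mu(t)} .$$
This proves (b). $\Box$

**Proof of Lemma 3.3.** Fix a value of $K$ for which both parts of Lemma B.3 hold, and let
$$\varphi_1(t)=\varphi(t)+K\sum_{t_0\in\Sigma}\log|t-t_0| .$$
By part (a), $\varphi_1$ is bounded above near each point of $\Sigma$. It therefore extends to a subharmonic function on $\mathbb C$ that is not identically $-\infty$. Its mean $A(r)$ over the circle $|t|=r$ is finite and convex in $\log r$.

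As $r\to\infty$, part (a) gives
$$A(r)\le K(|\Sigma|+1)\log r+C .$$
As $r\to0$, part (b) applies on a quarter of the circle, and $\varphi_1$ is bounded above on the rest. Hence
$$A(r)\le\tfrac14(m-K)\log r+C .$$
So the limiting slope of $A$ with respect to $\log r$ is at least $(m-K)/4$ at $r=0$, and at most $K(|\Sigma|+1)$ at $r=\infty$. By convexity,
$$m\le K+4K(|\Sigma|+1)\le(Jd^n)^{O(1)} .\qquad\Box$$
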